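\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\TV}{\mathbf{d}_{\mathrm{TV}}}

\title{The Price of Noise-Free Abstractions of Max-Norm Nonexpansive Stochastic Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

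\begin{abstract}
This paper determines how much precision can be lost when a stochastic interconnected system is abstracted by deleting its noise. We consider discrete-time networks of bounded in-degree whose drift is nonexpansive in the max norm, driven by i.i.d., centered, bounded, additive noise with a lower semicontinuous density. Errors are componentwise $q$-th moment distances, uniform over time, initial states and open-loop inputs. The benchmark is the spread $\psi$ between two independent runs, which is within a factor two of the precision of the best deterministic model. Suppose that each state depends on at most $V(t)$ states $t$ steps earlier, with $V$ nondecreasing. We prove that the noise-free model has error at most $12\tau$, where $\tau$ is the number of terms that $\sum_t 1/V(t)$ needs to reach $C\psi^2$, and $C$ depends only on the noise law and the in-degree. Whenever $V(1)\geq 8$, contracting networks of in-degree at most eight attain this bound up to constants. Over such a class, the spread therefore controls the noise-free error independently of the network size exactly when $\sum_t1/V(t)$ diverges. On rings, the error is at most exponential in $\psi^2$. On planar grids with two states per site, it can grow linearly with the side length while $\psi$ stays bounded.
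\end{abstract}

\noindent\textbf{Keywords:} Stochastic systems, Symbolic control, Interconnected systems, Noise-induced drift, Fundamental limits

\section{Introduction}

Abstraction-based synthesis replaces a stochastic control system by a simpler model, designs a controller for that model, and transfers the result back with a quantified error \cite{survey}. For incrementally stable systems, the simpler model can be deterministic. A common construction deletes the noise, bounds the moment distance between the noisy and noise-free trajectories, and then discretizes the noise-free system \cite{zamani2014,zamani2017}. Saharsh et al.\ \cite{source} recently combined this construction with approximate composition \cite{saoud2021} in order to treat interconnected systems. The discretization error in these methods can be reduced by refining the abstraction. The error made by deleting the noise remains.

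Available bounds on this last error are expressed through a Lyapunov function or a contraction rate \cite{zamani2014,pham2009,liu2024}. They do not say whether another deterministic model of the same system would be much more precise. The framework of \cite{source} contains a natural benchmark for this comparison. Its notion of incremental input-to-state stability in the $q$-th moment ($\delta$-ISS-$M_q$) compares runs driven by \emph{independent} noise, and so includes an offset $\psi$. No deterministic trajectory can be closer to a run than half the distance between two independent runs. In \cite[Remark~4]{source}, the offset also serves as an upper bound on the noise-free error. This is valid for affine drifts and centered noise, since the noise-free trajectory is then the mean.

For nonlinear drifts, however, centered noise can move the mean. This effect is familiar from $Q$-learning \cite{thrun1993} and max consensus \cite{muniraju2019}, and its small-stepsize asymptotics are known for nonsmooth stochastic approximation \cite{zhang2024,zhang2026}. A network can also average away its fluctuations, to an extent that depends on its geometry \cite{bamieh2012}. This suggests the question studied here. If any two runs of a network stay close to each other, how far can they be from its noise-free trajectory?

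We answer this question for networks of bounded in-degree with max-norm nonexpansive drift and i.i.d.\ bounded additive noise having a lower semicontinuous density. Our contributions are the following:
\begin{itemize}
\item We bound the noise-free error by an explicit function of the spread and of the growth profile $V$ of the interconnection (Theorem~\ref{thm:upper}). Neither the number of subsystems nor a contraction rate appears in the bound.
\item For every profile with $V(1)\geq8$, we construct contracting networks that attain the bound up to constants (Theorem~\ref{thm:lower}). For these profiles, a size-independent bound exists at every level of spread if and only if $\sum_t1/V(t)=\infty$.
\item We locate the threshold on lattices. Rings admit a size-independent bound (Corollary~\ref{cor:ring}), while planar grids with two states per site do not (Theorem~\ref{thm:grid}). For networks with $N$ states and spread at most $s$, the worst-case error has order $Ns^2$ for large $s$ (Corollary~\ref{cor:size}).
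\end{itemize}

These results relate to earlier work as follows. The tightened bound of \cite[Lemma~1]{source} assumes a drift that is affine in the state, whereas we allow nonlinear and nonsmooth drifts. The Euclidean bounds of \cite{liu2024} are tight among systems with a given Lipschitz constant, whereas we compare the noise-free model with the best deterministic model of the same system. We know of no earlier comparison of this kind for nonlinear networks. Our upper bound borrows the Mermin--Wagner type perturbation and the Hellinger estimate used in \cite{chatterjee2019,bates2020} to bound fluctuations of planar growth models from below (see also \cite{newman1995}). The observables of those models are monotone in the noise and ours need not be, so we choose the perturbation by feedback, as in coupling by change of measure \cite{arnaudon2006}. The planar example uses a deterministic variant of the layered flows of \cite{matheron1980}.

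\section{Preliminaries and Problem statement}

\textbf{Notations:} We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $a_+=\max(a,0)$. A maximum over the empty set is $0$. Throughout, $q\in[1,\infty)$, and $\|\x\|_q=\E[|\x|^q]^{1/q}$ for a real random variable $\x$. The total variation distance between the laws of two random variables is denoted by $\TV\in[0,1]$. If these laws have densities $p_1,p_2$ with Hellinger affinity $\mathcal A=\int\sqrt{p_1p_2}$, then (see \cite[Lemma~1.3]{chatterjee2019})
\begin{equation}\label{eq:hell}
\TV\leq\sqrt{1-\mathcal A^2}\leq\sqrt{2(1-\mathcal A)}.
\end{equation}

\subsection{Stochastic interconnected systems}

Let $I=\{1,\dots,N\}$ and let $U$ be a nonempty set of external inputs. Each $i\in I$ has a set $\Nb(i)\subseteq I$ of neighbors, which may contain $i$. A \emph{network} $\Sigma$ is a system on $\R^N$ of the form
\begin{equation}\label{eq:sys}
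\x_i(k+1)=f_i\big(\x(k),\uu(k)\big)+\ww_i(k),\qquad i\in I,\ k\in\N_0,
\end{equation}
that satisfies the following two assumptions.

\begin{assum}\label{as:drift}
There is $L\in[0,1]$ such that $|f_i(x,u)-f_i(y,u)|\leq L\max_{j\in\Nb(i)}|x_j-y_j|$ for all $i\in I$, $x,y\in\R^N$ and $u\in U$. The network is called \emph{contracting} if $L<1$.
\end{assum}

\begin{assum}\label{as:noise}
The variables $\ww_i(k)$ are i.i.d.\ with mean zero. They have a lower semicontinuous density $p$ that vanishes outside $[-1,1]$.
\end{assum}

The density $p$ is fixed throughout. Uniform and symmetrically truncated Gaussian noise are both covered, and other noise amplitudes follow by rescaling the state. A subsystem with several states, each receiving its own noise, is treated as several scalar subsystems. For independent $\ww,\ww'$ with density $p$, we set
\[
\kappa:=\E|\ww-\ww'|\in(0,1].
\]
The solution of \eqref{eq:sys} from $x\in\R^N$ under a deterministic signal $\uu:\N_0\to U$ is denoted by $\x^{x\uu}$. The \emph{noise-free} solution $\bar x^{x\uu}$ is obtained by setting $\ww=0$. By induction on $k$,
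\begin{equation}\label{eq:trivial}
|\x_i^{x\uu}(k)-\bar x_i^{x\uu}(k)|\leq k\qquad\text{almost surely, for all }i\in I.
\end{equation}

\subsection{Spread and deterministic models}

As in the composed metric of \cite{source}, we take moments in each subsystem and then maximize over subsystems.

\begin{definition}
Let $\tilde\x^{x\uu}$ be an independent copy of $\x^{x\uu}$. The \emph{spread} and the \emph{noise-free error} of $\Sigma$ are
\[
\psi_q:=\sup_{x,\uu,k,i}\big\|\x_i^{x\uu}(k)-\tilde\x_i^{x\uu}(k)\big\|_q,
\qquad
\vartheta_q:=\sup_{x,\uu,k,i}\big\|\x_i^{x\uu}(k)-\bar x_i^{x\uu}(k)\big\|_q .
\]
\end{definition}

Taking $k=1$ gives $\psi_q\geq\psi_1\geq\kappa$. The spread is the least offset for which the $\delta$-ISS-$M_q$ type estimate
\[
\big\|\x_i^{x\uu}(k)-\tilde\x_i^{y\uu}(k)\big\|_q\leq L^k\max_j|x_j-y_j|+\psi_q
\]
holds for all $x,y,\uu,k,i$.

\begin{definition}
A \emph{deterministic model} of $\Sigma$ assigns to each $(x,\uu)$ a sequence $y^{x\uu}(k)\in\R^N$, where $y^{x\uu}(k)$ depends only on $x,\uu(0),\dots,\uu(k-1)$. Its \emph{precision} is $\sup_{x,\uu,k,i}\|\x_i^{x\uu}(k)-y_i^{x\uu}(k)\|_q$. The infimum of all precisions is denoted by $\vartheta_q^*$.
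\end{definition}

Deterministic models are the output behaviors of deterministic transition systems. Their precision is the quantity bounded by a bisimulation between random variables and points with no input mismatch, as in \cite[Special Case~1]{source}. By the triangle inequality, every model has precision at least $\psi_q/2$. By Jensen's inequality,
\begin{equation}\label{eq:center}
\big\|\x_i^{x\uu}(k)-\E\x_i^{x\uu}(k)\big\|_q\leq\psi_q .
\end{equation}
These standard symmetrization inequalities give $\psi_q/2\leq\vartheta_q^*\leq\psi_q$.

\subsection{Growth profile of an interconnection}

Set $\Nb^0(i)=\{i\}$ and $\Nb^{t+1}(i)=\bigcup_{j\in\Nb^t(i)}\Nb(j)$. Thus $\Nb^t(i)$ lists the states that can affect state $i$ after exactly $t$ steps.

\begin{definition}
A \emph{profile} is a nondecreasing function $V:\N_0\to[1,\infty)$ with $V(0)=1$. For $d\in\N$, the class $\mathfrak N(V,d)$ consists of all networks, of any size, with $|\Nb(i)|\leq d$ and $|\Nb^t(i)|\leq V(t)$ for all $i,t$. For $\tau\in\N_0$ and $h>0$, we define
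\[
H_V(\tau):=\sum_{t=0}^{\tau-1}\frac1{V(t)},\qquad
\tau_V(h):=\min\{\tau\in\N\mid H_V(\tau)\geq h\},
\]
with $\min\emptyset=\infty$. Note that $\tau_V(h)\geq h$.
\end{definition}

\subsection{Problem formulation}

An abstraction whose outputs stay within $\varepsilon$ of the noise-free network has precision at least $\vartheta_q-\varepsilon$. The price of passing through the noise-free network is therefore described by the following function.

\begin{problem}
Given a profile $V$ and a degree bound $d$, determine the growth of
\[
\Phi(s):=\sup\{\vartheta_q\mid\Sigma\in\mathfrak N(V,d),\ \psi_q\leq s\},
\]
and in particular decide whether $\Phi(s)$ is finite for every $s$.
\end{problem}

\section{On the noise-free error of networks with small spread}

In this section, we show that a network with small spread forgets its initial state, in the mean, within a time determined by $V$. By \eqref{eq:trivial}, the error that builds up during this time is at most proportional to it. We begin by separating a smooth part of the noise. The proof is given in Appendix~\ref{app:split}.

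\begin{lem}\label{lem:split}
For every $\epsilon\in(0,1)$, there are densities $\nu,\nu'$ and a constant $F>0$ such that $p=(1-\epsilon)\nu+\epsilon\nu'$ and $\int\sqrt{\nu(z)\nu(z-a)}\,dz\geq1-Fa^2$ for all $a\in\R$.
\end{lem}

From now on, we fix $\epsilon=(10d)^{-2}$ and the corresponding $\nu,\nu',F$. The next lemma shows that the noise can hide a change of the initial state from any single subsystem.

\begin{lem}\label{lem:couple}
Let $\Sigma\in\mathfrak N(V,d)$, $i\in I$, $r>0$ and $\tau\in\N$ with $H_V(\tau)\geq128Fr^2$. If $|x_j-y_j|\leq r$ for all $j\in\Nb^\tau(i)$, then $\TV\big(\x_i^{x\uu}(\tau),\x_i^{y\uu}(\tau)\big)\leq\frac12$ for every $\uu$.
\end{lem}

\begin{proof}
We index time backwards from $\tau$. A \emph{cell} is a pair $(j,t)$ with $0\leq t<\tau$ and $j\in\Nb^t(i)$, and it carries the noise $\omega_{j,t}=\ww_j(\tau-t-1)$. Put $f_{j,t}=f_j(\cdot,\uu(\tau-t-1))$. This function reads only coordinates in $\Nb^{t+1}(i)$. Hence $\x_i^{x\uu}(\tau)=X_{i,0}=:\Psi_x(\omega)$, where
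\[
X_{j,\tau}=x_j,\qquad X_{j,t}=f_{j,t}(X_{\cdot,t+1})+\omega_{j,t}.
\]
We generate $\omega$ in two stages. First, each cell independently receives a mark $\theta_{j,t}\in\{0,1\}$ with $\PP(\theta_{j,t}=0)=\epsilon$. Given the marks, the $\omega_{j,t}$ are independent, with density $p_{j,t}=\nu$ if $\theta_{j,t}=1$ and $p_{j,t}=\nu'$ otherwise.

\emph{Step 1: steering the second trajectory.} Let $h_t=2r/(V(t)H_V(\tau))$. This sequence is nonincreasing, and
\begin{equation}\label{eq:budget}
\sum_{t<\tau}h_t=2r,\qquad\sum_{t<\tau}V(t)h_t^2=\frac{4r^2}{H_V(\tau)}.
\end{equation}
Define
\[
Y_{j,\tau}=y_j,\qquad Y_{j,t}=f_{j,t}(Y_{\cdot,t+1})+\omega_{j,t}+a_{j,t},
\]
where $a_{j,t}$ is the point of $[-\theta_{j,t}h_t,\theta_{j,t}h_t]$ closest to $f_{j,t}(X_{\cdot,t+1})-f_{j,t}(Y_{\cdot,t+1})$. Then $Y_{i,0}=\Psi_y(\omega+a)$. By Assumption~\ref{as:drift}, the gaps $\delta_{j,t}=|X_{j,t}-Y_{j,t}|$ satisfy
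\begin{equation}\label{eq:gap}
\delta_{j,\tau}\leq r,\qquad\delta_{j,t}\leq\Big(\max_{l\in\Nb(j)}\delta_{l,t+1}-\theta_{j,t}h_t\Big)_+ .
\end{equation}

\emph{Step 2: the trajectories meet.} A path of length $\ell\leq\tau$ is a sequence of cells $(j_t,t)_{0\leq t<\ell}$ with $j_0=i$ and $j_{t+1}\in\Nb(j_t)$. Let $G$ be the event that, on every path of every length, at least half of the marks equal $1$. There are at most $d^\ell$ paths of length $\ell$, so
\[
\PP(G^c)\leq\sum_{\ell\geq1}d^\ell2^\ell\epsilon^{\ell/2}=\sum_{\ell\geq1}5^{-\ell}=\tfrac14 .
\]
If $\delta_{i,0}>0$, then following maximizers in \eqref{eq:gap} produces a path of length $\tau$ with
\[
0<\delta_{i,0}\leq r-\sum_{t<\tau}\theta_{j_t,t}h_t .
\]
On $G$, all partial sums of $\theta_{j_t,t}-\frac12$ are nonnegative. Since $h_t$ is nonincreasing, summation by parts gives $\sum_t\theta_{j_t,t}h_t\geq\frac12\sum_th_t=r$, a contradiction. Thus $\Psi_x(\omega)=\Psi_y(\omega+a)$ on $G$.

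\emph{Step 3: the cost of steering.} Condition on the marks. The shift $a_{j,t}$ depends only on the layers $\omega_{\cdot,t'}$ with $t'>t$. The map $\omega\mapsto\omega+a$ can therefore be inverted layer by layer, and $\omega+a$ has density
\[
\prod_{(j,t)}p_{j,t}\big(z_{j,t}-\tilde a_{j,t}(z)\big),
\]
where $|\tilde a_{j,t}|\leq\theta_{j,t}h_t$ and $\tilde a_{j,t}(z)$ depends only on the layers $t'>t$ of $z$. We compute the affinity of this density with $\prod p_{j,t}(z_{j,t})$ by integrating over the layers $t=0,1,\dots$ in turn. By Lemma~\ref{lem:split}, layer $t$ contributes a factor of at least $(1-FV(t)h_t^2)_+$, whatever the values of the remaining layers. By \eqref{eq:budget}, the affinity is at least $1-4Fr^2/H_V(\tau)\geq1-\frac1{32}$. Applying \eqref{eq:hell} and averaging over the marks gives $\TV(\omega,\omega+a)\leq\frac14$. Consequently,
\[
\TV\big(\Psi_x(\omega),\Psi_y(\omega)\big)\leq\PP(G^c)+\TV(\omega+a,\omega)\leq\tfrac12 .\qedhere
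\]
\end{proof}

Two overlapping laws with small spread have close means. This turns Lemma~\ref{lem:couple} into a contraction estimate, even when $L=1$.

\begin{lem}\label{lem:forget}
Let $\Sigma\in\mathfrak N(V,d)$ and $\tau\in\N$ satisfy $H_V(\tau)\geq2^{13}F\psi_1^2$. Then, for all $x,y,\uu,i$,
\[
\big|\E\x_i^{x\uu}(\tau)-\E\x_i^{y\uu}(\tau)\big|\leq\tfrac12\max_{j\in\Nb^\tau(i)}|x_j-y_j|+4\psi_1 .
\]
\end{lem}

\begin{proof}
Let $\Delta$ be the maximum on the right, and suppose first that $\Delta\leq8\psi_1$. Let $m,m'$ be the two means. By Lemma~\ref{lem:couple} with $r=8\psi_1$, both laws dominate a common measure $\mu$ of mass at least $\frac12$. Using \eqref{eq:center},
\[
\tfrac12|m-m'|\leq\int\big(|z-m|+|z-m'|\big)\,d\mu(z)\leq2\psi_1 .
\]
For general $\Delta$, divide the segment from $x$ to $y$ into $\lceil\Delta/(8\psi_1)\rceil$ equal parts. Each part changes the mean by at most $4\psi_1$.
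\end{proof}

We can now state the first main result.

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on $p$ and $d$, such that for every profile $V$, every $q\in[1,\infty)$ and every $\Sigma\in\mathfrak N(V,d)$ with $\psi_q<\infty$,
\[
\vartheta_q\leq\psi_q+11\,\tau_V(C\psi_1^2)\leq12\,\tau_V(C\psi_q^2).
\]
\end{thm}

\begin{proof}
Let $A=\max(2^{13}F,\kappa^{-2})$, $C=3A$ and $h=A\psi_1^2$. Since $\psi_1\geq\kappa$ and $\kappa\leq1$, we have $h\geq\max(1,\psi_1)$. In the same way, $\psi_q\leq A\psi_q^2\leq\tau_V(C\psi_q^2)$, which gives the second inequality. For the first, put $\tau=\tau_V(h)$ and $\tau'=\tau_V(3h)$. We may assume that $\tau'<\infty$.

Fix $x$ and $\uu$, omit them from the notation, and let $b(k)=\max_i|\E\x_i(k)-\bar x_i(k)|$. For given $k$ and $i$, let $M(y)$ be the mean of state $i$ after $\tau$ steps from $y$ under the signal $\uu(k+\cdot)$. The Markov property gives $\E\x_i(k+\tau)=\E M(\x(k))$, and \eqref{eq:trivial} gives $|M(\bar x(k))-\bar x_i(k+\tau)|\leq\tau$. Moreover, by \eqref{eq:center},
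\[
\E\max_{j\in\Nb^\tau(i)}|\x_j(k)-\bar x_j(k)|\leq b(k)+\sum_{j\in\Nb^\tau(i)}\E|\x_j(k)-\E\x_j(k)|\leq b(k)+V(\tau)\psi_1 .
\]
Applying Lemma~\ref{lem:forget} to $M(\x(k))-M(\bar x(k))$, we obtain
\[
b(k+\tau)\leq\tfrac12b(k)+\tau+\tfrac12V(\tau)\psi_1+4\psi_1 .
\]
Since $b(k)\leq\tau$ for $k<\tau$, induction yields
\begin{equation}\label{eq:bias}
\sup_kb(k)\leq2\tau+(V(\tau)+8)\psi_1\leq2\tau+9V(\tau)\psi_1 .
\end{equation}

It remains to bound $V(\tau)\psi_1$. The minimality of $\tau$ gives $H_V(\tau)<h+1\leq2h$. As $V$ is nondecreasing,
\[
h\leq H_V(\tau')-H_V(\tau)\leq\tau'/V(\tau).
\]
Hence $V(\tau)\psi_1\leq V(\tau)h\leq\tau'$, and \eqref{eq:bias} is at most $11\tau'$. Together with \eqref{eq:center}, this proves the first inequality.
\end{proof}

\begin{rem}
The proof uses the spread at all initial states, through the segment in Lemma~\ref{lem:forget}. This matches the global form of $\delta$-ISS-$M_q$. We make no claim about the spread from a single initial state.
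\end{rem}

\section{Interconnected systems attaining the bound}

In this section, we show that Theorem~\ref{thm:upper} has the right form for every profile with $V(1)\geq8$. The examples are contracting and have no external input. A maximum of two states converts noise into drift, and an average over neighbors suppresses the fluctuations.

\subsection{Twin networks}

\begin{definition}
Let $P$ be a substochastic matrix on a finite set $\mathcal S$, let $T\in\N$, and put $L=1-\frac1{2T}$. The \emph{twin network} $\Sigma(P,T)$ has index set $\mathcal S\times\{+,-\}$ and drift
\begin{equation}\label{eq:twin}
f_{a,\pm}(x)=L\sum_{b\in\mathcal S}P(a,b)\max(x_{b,+},x_{b,-}).
\end{equation}
\end{definition}

Assumption~\ref{as:drift} holds with $\Nb(a,\pm)=\{b\mid P(a,b)>0\}\times\{+,-\}$. For $t\geq1$, the set $\Nb^t(a,\pm)$ is twice as large as the support of $P^t(a,\cdot)$.

\begin{lem}\label{lem:twin}
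Suppose that $\sum_bP^T(a_0,b)=1$ for some $a_0\in\mathcal S$, where $P^T$ is the $T$-th power of $P$. Then $\Sigma(P,T)$ satisfies
\[
\vartheta_q\geq\frac{\kappa T}4,\qquad
\psi_q^2\leq4q\Big(1+\max_a\sum_{t\geq1}L^{2t}\sum_bP^t(a,b)^2\Big).
\]
\end{lem}

\begin{proof}
Let $\z_a=\max(\x_{a,+},\x_{a,-})$ and $\xi_a=\max(\ww_{a,+},\ww_{a,-})$. The variables $\xi_a(k)$ are i.i.d., take values in $[-1,1]$, and have mean $\kappa/2$. Twins share the same drift, so $\z(k+1)=LP\z(k)+\xi(k)$. Therefore, for $k\geq1$,
\begin{equation}\label{eq:explicit}
\x_{a,\pm}(k)=L^k\big(P^k\z(0)\big)_a+\sum_{t=1}^{k-1}L^t\sum_bP^t(a,b)\,\xi_b(k-1-t)+\ww_{a,\pm}(k-1).
\end{equation}
The difference of two independent copies of \eqref{eq:explicit} is a linear combination of independent symmetric variables bounded by $2$. We condition on their absolute values and apply Khintchine's inequality $\|\sum_n\pm c_n\|_q^2\leq q\sum_nc_n^2$ for independent fair signs. This gives the bound on $\psi_q$.

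From $x=0$, the noise-free solution is identically zero. Row $a_0$ of $P^t$ sums to one for all $t\leq T$, and $L^T\geq\frac12$. Hence $\E\x_{a_0,+}(T+1)=\frac\kappa2\sum_{t=1}^TL^t\geq\kappa T/4$.
\end{proof}

\begin{example}
For the $1\times1$ matrix $P=(1)$, the twin network is
\[
\x_\pm(k+1)=L\max(\x_+(k),\x_-(k))+\ww_\pm(k).
\]
It is $\delta$-ISS-$M_1$ in the sense of \cite[Definition~2]{source} with offset $2\psi_1\leq4\sqrt{1+2T}$, yet $\vartheta_1\geq\kappa T/4$. For nonlinear drifts, the bound in \cite[Remark~4]{source} thus does not follow from $\delta$-ISS-$M_q$ alone, even up to a constant factor. This does not concern the explicit offsets in the appendix of \cite{source}, which are of order $T$ here.
\end{example}

\begin{rem}\label{rem:repair}
Every twin network has a simple deterministic model of nearly optimal precision. Delete the noise and add $\kappa/2$ to each maximum in \eqref{eq:twin}. By \eqref{eq:explicit}, the resulting trajectories are within $\kappa/2$ of the mean, so this model has precision at most $\frac32\psi_q$. It uses the same states and the same interconnection. The gaps found below therefore do not rely on a benchmark with long memory or centralized structure.
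\end{rem}

\subsection{A matching network for every profile}

To match Theorem~\ref{thm:upper}, we need a chain that spreads uniformly, as fast as $V$ allows, from every starting point and on every time scale. We use a butterfly network in which the $j$-th block of address bits is refreshed once every $2^{j+1}$ layers.

\begin{thm}\label{thm:lower}
Let $V$ be a profile with $V(1)\geq8$. For every $T\in\N$, there is a contracting network in $\mathfrak N(V,8)$ such that, for all $q\in[1,\infty)$,
\[
\vartheta_q\geq\kappa T/4,\qquad\psi_q^2\leq1036\,q\,H_V(T).
\]
\end{thm}

\begin{proof}
\emph{Step 1: construction.} Let $J=\lfloor\log_2T\rfloor$, $n_{-1}=0$, and
\[
n_j=\min\big\{n_{j-1}+2,\ \lfloor\log_2V(2^j)\rfloor-3\big\},\qquad0\leq j\leq J.
\]
Since $V$ is nondecreasing and $V(1)\geq8$, we have $0\leq n_j-n_{j-1}\leq2$. Partition $n_J$ bit positions into possibly empty blocks $B_0,\dots,B_J$ with $|B_j|=n_j-n_{j-1}$. Let $v_2(\ell)$ be the exponent of $2$ in $\ell\in\N$, and let $\mathcal S=\{0,\dots,T\}\times\{0,1\}^{n_J}$.

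From a state $(\ell,\alpha)$ with $\ell\geq1$, the chain $P$ moves to layer $\ell-1$, resamples the bits of $\alpha$ in $B_{v_2(\ell)}$ uniformly, and keeps the other bits. The rows of layer $0$ are zero. The network $\Sigma(P,T)$ has in-degree at most $8$, and any state in layer $T$ can serve as $a_0$ in Lemma~\ref{lem:twin}.

\emph{Step 2: the profile.} Fix a state $a$ in layer $\ell$. If $t>\ell$, then $P^t(a,\cdot)=0$. Let $1\leq t\leq\ell$, with $2^j\leq t<2^{j+1}$. Then $P^t(a,\cdot)$ is uniform on $2^n$ states, where $n$ is the size of the union of the blocks $B_{v_2(\ell')}$ over $\ell-t<\ell'\leq\ell$. These $t$ consecutive integers cover all residues modulo $2^j$, so each of $B_0,\dots,B_{j-1}$ occurs. They include at most one multiple of $2^{j+1}$, so at most one block of index above $j$ occurs. Thus
\begin{equation}\label{eq:bits}
n_j-2\leq n_{j-1}\leq n\leq n_j+2 .
\end{equation}
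In particular, $|\Nb^t(a,\pm)|\leq2^{n_j+3}\leq V(2^j)\leq V(t)$.

\emph{Step 3: the spread.} Put $\lambda_j=2^{j-n_j}$, so that $\lambda_{-1}=\frac12$. By \eqref{eq:bits},
\[
\sum_{t\geq1}\sum_bP^t(a,b)^2\leq4\sum_{j=0}^J\lambda_j .
\]
The two cases in the definition of $n_j$ give $\lambda_j\leq\frac12\lambda_{j-1}+16\cdot2^j/V(2^j)$. Also, $1/V(1)\leq1/V(0)$, and $2^j/V(2^j)\leq2\sum_{t=2^{j-1}}^{2^j-1}1/V(t)$ for $j\geq1$. Summing over $j$ yields
\[
\sum_{j=0}^J\lambda_j\leq\frac12+32\sum_{j=0}^J\frac{2^j}{V(2^j)}\leq\frac12+64H_V(T).
\]
Since $H_V(T)\geq1$, Lemma~\ref{lem:twin} gives $\psi_q^2\leq4q(3+256H_V(T))\leq1036\,qH_V(T)$.
\end{proof}

The two theorems together solve the problem of Section~2.

\begin{cor}\label{cor:main}
Let $V$ be a profile with $V(1)\geq8$, let $d\geq8$, and let $s\geq\sqrt{1036q}$. With $C$ as in Theorem~\ref{thm:upper},
\[
\frac\kappa8\,\tau_V\Big(\frac{s^2}{1036q}\Big)\leq\Phi(s)\leq12\,\tau_V(Cs^2).
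\]
In particular, $\Phi(s)$ is finite for every $s$ if and only if $\sum_t1/V(t)=\infty$. The same statements hold if the supremum defining $\Phi$ is restricted to contracting networks.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $h=s^2/(1036q)\geq1$. If $\tau_V(h)=\infty$, then $H_V(T)<h$ for all $T$, and Theorem~\ref{thm:lower} gives $\Phi(s)=\infty$. Otherwise, apply Theorem~\ref{thm:lower} with $T=\max(1,\tau_V(h)-1)$, which satisfies $H_V(T)\leq h$ and $T\geq\tau_V(h)/2$.
\end{proof}

Table~\ref{tab:laws} lists some instances. Since $\psi_q/2\leq\vartheta_q^*\leq\psi_q$, the same laws describe the worst noise-free error in terms of the optimal deterministic precision.

\begin{table}[h]
\centering
\caption{Worst noise-free error among networks with spread at most $s$, for large $s$ and fixed $p$, $q$ and $d\geq8$.}
\label{tab:laws}
\vspace{4pt}
\begin{tabular}{ll}
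\toprule
$V(t)$ for $t\geq1$ & $\Phi(s)$\\
\midrule
$8t^\gamma$, $0\leq\gamma<1$ & $\Theta(s^{2/(1-\gamma)})$\\
$8t$ & $\exp(\Theta(s^2))$\\
$8t\ln(et)$ & $\exp(\exp(\Theta(s^2)))$\\
$8t\ln^2(et)$ or larger & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Case study: Rings, Planar Grids and Networks of Given Size}

Corollary~\ref{cor:main} concerns the worst interconnection with a given profile. This section applies the results to specific families.

\subsection{Circular cascade interconnections}

We first consider the ring topology of the multi-room example in \cite{source}, now with nonlinear drifts.

\begin{cor}\label{cor:ring}
Consider a network whose states are placed on a ring of any length, with at most $n$ states per site. Suppose that each state reads only its own site and the two adjacent ones. Then $\vartheta_q\leq12\exp(2nC\psi_q^2)$, where $C$ is the constant of Theorem~\ref{thm:upper} for $d=3n$.
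\end{cor}

\begin{proof}
Take $V(t)=n(2t+1)$ for $t\geq1$. Then $H_V(\tau)\geq\ln(\tau+1)/(2n)$, so $\tau_V(h)\leq e^{2nh}$.
\end{proof}

\begin{rem}\label{rem:ring}
By Table~\ref{tab:laws}, the exponential is attained among networks with a linear profile. We do not know whether it is attained on rings. Simple random walk killed outside $\{-T,\dots,T\}$ satisfies $P^t(a,b)\leq t^{-1/2}$, so Lemma~\ref{lem:twin} gives $\psi_q^2=O(q\sqrt T)$ and $\vartheta_q\geq\kappa T/4$. On rings with two states per site, the worst error at spread $s$ is thus at least of order $s^4$.
\end{rem}

\subsection{Planar grid interconnections}

On the square grid, $\sum_t1/V(t)$ converges, but the networks of Theorem~\ref{thm:lower} are not built on the grid. Averaging with equal weights does not give a bounded spread either, since $\sum_bP^t(a,b)^2$ is then of order $1/t$. Weights that vary from line to line can do better, as the next lemma shows. It is proved in Appendix~\ref{app:shear}.

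\begin{lem}\label{lem:shear}
There are a nearest-neighbor Markov chain $Q$ on $\Z^2$ and a constant $C_0$ such that $Q^t(a,b)\leq C_0t^{-9/8}$ for all $a,b\in\Z^2$ and $t\in\N$.
\end{lem}

\begin{thm}\label{thm:grid}
There is an absolute constant $s_0$ with the following property. For every $T\in\N$, there is a contracting network on the grid $\{-T,\dots,T\}^2$, with two states per site and nearest-neighbor interactions, such that $\psi_q\leq s_0\sqrt q$ and $\vartheta_q\geq\kappa T/4$ for all $q\in[1,\infty)$.
\end{thm}

\begin{proof}
Let $P$ be the submatrix of $Q$ indexed by the grid. A walk from the origin cannot leave the grid in $T$ steps, so Lemma~\ref{lem:twin} applies with $a_0=(0,0)$. Moreover, $\sum_bP^t(a,b)^2\leq\max_bQ^t(a,b)\leq C_0t^{-9/8}$, which is summable in $t$.
\end{proof}

\subsection{Networks of given size}

\begin{cor}\label{cor:size}
Every network with $N$ states and in-degree at most $d$ satisfies $\vartheta_q\leq24CN\psi_q^2$. Conversely, for every $N\geq2$ and $s\geq\sqrt{24q}$, there is a contracting network with at most $N$ states and in-degree at most $4$ such that $\psi_q\leq s$ and $\vartheta_q\geq\kappa Ns^2/(384q)$.
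\end{cor}

\begin{proof}
For the upper bound, take $V(t)=N$ for $t\geq1$. Then $\tau_V(h)\leq\lceil Nh\rceil\leq2Nh$ for $h\geq1$, and $C\psi_q^2\geq1$.

For the lower bound, choose $N'=2^{m+1}\in(N/2,N]$ with $m\in\N_0$. Let $P$ be the de Bruijn chain on $\{0,1\}^m$, which drops the first bit and appends a uniform bit; for $m=0$, take $P=(1)$. Then $\sum_bP^t(a,b)^2=2^{-\min(t,m)}\leq2^{-t}+2/N'$. Take $T=nN'$ with $n=\lfloor s^2/(24q)\rfloor\geq s^2/(48q)$. Since $\sum_{t\geq1}L^{2t}\leq2T$, Lemma~\ref{lem:twin} gives
\[
\psi_q^2\leq4q(2+4n)\leq24qn\leq s^2,\qquad\vartheta_q\geq\frac{\kappa nN'}4\geq\frac{\kappa Ns^2}{384q}.\qedhere
\]
\end{proof}

\section{Conclusion}

This paper compared the noise-free model of a stochastic network with its best deterministic model, for max-norm nonexpansive drifts and additive noise satisfying Assumption~\ref{as:noise}. For each growth profile with $V(1)\geq8$ and each degree bound $d\geq8$, the worst-case relation is given, up to constants, by the inverse of the partial sums of $1/V$. A size-independent relation holds on rings and fails on planar grids. In the latter case, refining an abstraction of the noise-free network cannot close the gap, although a constant correction of the drift closes it in our examples. The exact law on rings and the case of state-dependent diffusion remain open.

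\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Splitting the noise density}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The functions $\varphi_n(z)=\inf_y\{\sqrt{p(y)}+n|z-y|\}$ are nonnegative and Lipschitz, and they vanish outside $[-1,1]$. They increase to $\sqrt p$ because $p$ is lower semicontinuous. By monotone convergence, $\int\varphi_n^2\geq1-\epsilon$ for some $n$. Set $\nu=\varphi_n^2/\int\varphi_n^2$. Then $(1-\epsilon)\nu\leq p$, so $\nu'=(p-(1-\epsilon)\nu)/\epsilon$ is a density. The function $g=\sqrt\nu$ is Lipschitz with compact support, and
\[
\int g(z)g(z-a)\,dz=1-\frac12\int\big(g(z)-g(z-a)\big)^2dz\geq1-\frac{a^2}2\int g'(z)^2dz .\qedhere
\]
\end{proof}

\subsection{A planar chain with summable transition probabilities}\label{app:shear}

We use the Littlewood--Offord inequality of Erd\H{o}s \cite{erdos1945}. It states that if $d_1,\dots,d_K>\rho\geq0$ and the signs are independent and fair, then $\sum_n\pm d_n$ lies in any given closed interval of length $2\rho$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}$. This is at most $(1+K)^{-1/2}$.

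\begin{proof}[Proof of Lemma~\ref{lem:shear}]
In this proof, $c$ and $C$ are positive absolute constants that may change from line to line. It suffices to treat large $t$. We construct a chain with steps $(\pm1,\pm1)$. On the points $(\alpha,\beta)$ with $\alpha+\beta$ even, the map $(\alpha,\beta)\mapsto(\frac{\alpha+\beta}2,\frac{\alpha-\beta}2)$ turns it into a nearest-neighbor chain on $\Z^2$.

\emph{Step 1: construction.} With $\operatorname{sign}0=0$, define
\[
v(\beta)=\sum_{l\geq0}c_l\operatorname{sign}\cos\frac{\pi\beta}{2^{l+1}},\qquad c_l=\frac1{4(l+1)^2},
\]
so that $|v|\leq\frac12$. Let $(\beta_k)$ be a simple random walk on $\Z$. Given this walk, let the increments $\alpha_{k+1}-\alpha_k\in\{\pm1\}$ be independent with means $v(\beta_k)$. The pair $(\alpha_k,\beta_k)$ is a Markov chain, and its starting point is arbitrary.

Let $Z_j$ be the set of odd multiples of $2^j$, and let $z\in Z_j$. The terms of $v$ with $l<j$ are even about $z$. The terms with $l>j$ are constant on $(z-2^j,z+2^j)$. On this interval, the term $l=j$ changes sign only at $z$. Hence
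\begin{equation}\label{eq:reflect}
v(z+e)-v(z-e)=\pm2c_j\qquad(0<e<2^j),
\end{equation}
with a sign that does not depend on $e$.

\emph{Step 2: the first coordinate.} Fix a target $(\alpha,\beta)$. Let $D=\sum_{k<t}v(\beta_k)$, and let $E$ be the event $|\alpha-\alpha_0-D|\leq t^{2/3}$. Given the walk $(\beta_k)$, the characteristic function of $\alpha_t$ at $\zeta$ has modulus at most $(1-\frac34\sin^2\zeta)^{t/2}$. By Fourier inversion, the conditional probability that $\alpha_t=\alpha$ is at most $Ct^{-1/2}$. Outside $E$, it is at most $2\exp(-t^{1/3}/2)$ by Hoeffding's inequality. Thus
\begin{equation}\label{eq:horizontal}
\PP(\alpha_t=\alpha,\ \beta_t=\beta)\leq Ct^{-1/2}\,\PP(E,\ \beta_t=\beta)+2e^{-t^{1/3}/2}.
\end{equation}

\emph{Step 3: reflecting excursions.} Choose $R=2^j$ with $t^{3/4}\leq R^2<4t^{3/4}$. Call an integer interval $[k,k']\subseteq[0,t/2]$ a \emph{long excursion} if
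\[
\beta_k=\beta_{k'}\in Z_j,\qquad k'-k>R^2,\qquad0<|\beta_m-\beta_k|<R\quad\text{for }k<m<k'.
\]
Let $K$ be the number of long excursions. Their endpoints are consecutive visits to $Z_j$, so their interiors are disjoint. Reflecting one of them about its starting level changes neither the collection of these intervals nor $\beta_t$. The paths of length $t$ therefore split into classes, each consisting of $2^K$ equally likely paths related by such reflections.

By \eqref{eq:reflect}, on each class we have $D=D_0+\sum_{n=1}^K\pm d_n$ with independent fair signs, where $D_0$ and the $d_n$ are constants and $d_n\geq c_jR^2$. Since $j=O(\ln t)$, we have $c_jR^2>t^{2/3}$ for large $t$. The Littlewood--Offord inequality gives
\begin{equation}\label{eq:LO}
\PP(E,\ \beta_t=\beta)\leq\E\big[(1+K)^{-1/2}\mathbf 1_{\{\beta_t=\beta\}}\big]\leq Ct^{-1/2}\,\E\big[(1+K)^{-1/2}\big].
\end{equation}
The last step holds because $K$ is determined by the walk up to time $\lfloor t/2\rfloor$.

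\emph{Step 4: counting excursions.} Consider a block of $5R^2$ steps, started anywhere. The mean time to hit $Z_j$ is at most $R^2$, so with probability at least $\frac12$ the walk hits some $z\in Z_j$ within $2R^2$ steps. From there, the mean time to reach distance $R/2$ from $z$ is $R^2/4$, so this takes at most $R^2$ steps with probability at least $\frac34$. From distance $R/2$, consider the event that the walk returns to $z$ before reaching distance $R$, and takes between $R^2$ and $2R^2$ steps to do so. By Donsker's theorem, this event has probability at least $c$ for large $R$.

Consequently, given the past, each such block within $[0,t/2]$ contains a long excursion with probability at least $c$. The variable $K$ therefore stochastically dominates a binomial variable $K'$ with parameters $n=\lfloor t/(10R^2)\rfloor$ and $c$. By Jensen's inequality,
\[
\E\big[(1+K)^{-1/2}\big]\leq\E\big[(1+K')^{-1}\big]^{1/2}\leq\big(c(n+1)\big)^{-1/2}\leq Ct^{-1/8}.
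\]
Substituting this into \eqref{eq:LO} and \eqref{eq:horizontal} gives $\PP(\alpha_t=\alpha,\ \beta_t=\beta)\leq Ct^{-9/8}$.
\end{proof}

\end{document}
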